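\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tm}{\tau_{\mathrm{mean}}}
\newcommand{\ta}{\tau_{\mathrm{avg}}}
\newcommand{\yi}{y_{\mathrm{init}}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{FedRUM: Optimal Federated Learning under\\ Reactive Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
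Guarantees for federated learning under arbitrary client participation treat the participation sequence as independent of the gradient noise. We ask what happens when participation reacts to the training history. All three FedSUM algorithms can then diverge almost surely, for every choice of constant learning rates, even with identical convex clients and maximum delay one. We introduce FedRUM, in which clients re-evaluate old models and store no gradients. Under every reactive participation process it finds an $\eps$-stationary point of a smooth nonconvex objective in
\[
O\Big((1+\tm)\Big[\frac{L\Delta_f}{\eps^2}+\frac{L\Delta_f\sigma^2}{NK\eps^4}+\min\Big\{N,\frac{F_0}{\eps^2}\Big\}\Big]\Big)
\]
rounds, where $\tm$ is the realized delay averaged over clients and rounds. Each term is optimal up to a constant. If all clients are guaranteed to attend the first round, reactive participation is strictly harder than participation fixed in advance, and can require $\Omega(\sqrt N)$ times as many rounds.
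\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that stay with many clients \citep{mcmahan}. A server coordinates the work in rounds, and in each round it hears only from the clients that are available.

A first difficulty is the \textbf{irregular participation} of clients with different data. A standard remedy lets the last gradient of an absent client stand in for it \citep{gu,yan}. \citet{youpu} develop this idea into the FedSUM family. They prove a nonconvex rate for every participation sequence, in terms of two delay metrics and with no bound on heterogeneity.

A second difficulty is \textbf{feedback from training to participation}. Servers select clients by their reported losses \citep{cho,lai}, and a client may decide when to return after seeing its own update. A guarantee for every fixed sequence does not cover such rules. The server reuses a stored gradient in every round of the absence that follows it. If the length of the absence depends on that gradient, the noise no longer averages out.

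This leads to our question: which rate is achievable when participation is arbitrary and may also react to everything that has happened so far?

\subsection{Main Results and Contributions}

\begin{itemize}
\item \textbf{Failure of Stored Gradients:} A reactive rule with delays at most $\tau$ makes FedSUM-B, FedSUM and FedSUM-CR diverge, with squared gradient norm of order $\tau\sigma^2/K$. More clients and smaller learning rates do not help. This order is exact for FedSUM-B (Theorem~\ref{thm:fedsum}).
\item \textbf{The FedRUM Algorithm:} FedRUM converges under every reactive process and needs no knowledge of the delays. Its rate is that of FedSUM with both worst-client delay metrics replaced by the mean delay, which can be $N$ times smaller (Theorem~\ref{thm:main}). Clients keep no state, receive two vectors and send one. A lower bound matches the rate without logarithmic factors (Theorem~\ref{thm:lower}).
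\item \textbf{The Price of Reactivity:} In the setting of \citet{youpu}, reactivity therefore costs only a constant factor. This changes when every client attends the first round. Reactivity then forces an extra error term on all algorithms. We determine it up to a constant for the first $\tau\sqrt N$ rounds, and up to a logarithm afterwards when $K\gtrsim\log N$ (Theorem~\ref{thm:warm}).
\end{itemize}

\subsection{Related Works}

\textbf{Client participation in FL.} The closest work is \citet{youpu}. The mean delay comes from \citet{gu}, who use it for strongly convex objectives; their nonconvex result needs bounded delays and Lipschitz Hessians. \citet{xiang24,xiang26} treat nonstationary random availability. Malenia SGD and Ringleader ASGD allow heterogeneous computation speeds \citep{tyurin,ringleader}. The guarantee of \citet{tyurin} needs only $f$ to be smooth, but every step waits for all clients, and random speeds are assumed independent of the gradient noise. \citet{cho} and \citet{morishita} study the bias caused by selecting unrepresentative clients. The bias studied here is different, since it occurs when all clients are identical.

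\textbf{Algorithm design and analysis.} Sample means are known to be biased under adaptive data collection \citep{shin}, and predictable weights are a known correction \citep{deshpande}. Weighting an update by the preceding absence, as in our first stage, appears in \citet{xiang24}. Gradient differences over nested time scales are used by \citet{zhou} and \citet{asi}, and \citet{jiang} combine delayed differences with exact refreshes. Our problem is to schedule such differences, one per visit, when an adversary that sees the noise chooses the visits. The analysis uses the maximal inequality of \citet{hl} and the embedding argument of \citet{carleson}. The lower bound in Theorem~\ref{thm:warm} uses the second-moment method for sparse means and has the form of the rate in \citet{collier}.

\subsection{Problem Setup}

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb{R}^d$, where $f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x;\xi)$. For the starting point $x_0$, let
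\[
\Delta_f=f(x_0)-\inf f<\infty,\qquad F_0=\frac1N\sum_{i=1}^N\norm{\nabla f_i(x_0)}^2 .
\]
In round $t=0,1,\dots$, each client in the active set $\cS_t$ may compute $K$ stochastic gradients from independent fresh samples and communicate with the server. The letters $c,C$ denote positive absolute constants. We keep the two assumptions of \citet{youpu}.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{a:var}
For all $i$ and $x$, $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and $\E\norm{\nabla F_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

\section{Reactive Client Participation in FL}

\subsection{Participation Patterns}

Let $\cF_t$ be generated by $\cS_0,\dots,\cS_t$, all samples of the rounds before $t$, and any randomness of the algorithm. A participation process is \textbf{reactive} if the samples of round $t$ are independent of $\cF_t$ for every $t$. Thus $\cS_t$ may depend on the objectives, the current model and all past noise. It cannot depend on samples that have not yet been drawn. Three examples follow.

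\noindent\textbf{Case A: Oblivious Sequences.} The sequence is fixed before training. After conditioning, this covers random patterns that are independent of the samples.

\noindent\textbf{Case B: Reactive Availability.} Given the earlier rounds, each client is active with probability at least $p_{\min}$. The probabilities are otherwise arbitrary and may depend, for example, on reported losses.

\noindent\textbf{Case C: Self-Timed Returns.} After each visit, a client chooses its next return time from what it has just computed.

\subsection{Delay Metrics and Ticks}

Let $a_{i,t}$ be the last round up to $t$ in which client $i$ was active, or $-1$ if there is none. \citet{youpu} use the maximum $\tau_{\max}$ and the average $\ta$, over rounds, of $\max_i(t-a_{i,t})$. We use the \textbf{mean delay}
\[
\tm(T)=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N(t-a_{i,t})\le\ta\le\tau_{\max}.
\]

\begin{remark}
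A server that waits for all clients before each step, and uses the first batch of each, is unbiased under reactive participation. However, it moves at the pace of the slowest client. If one client appears every $N$ rounds and the others always do, a step takes $N$ rounds and $\ta\approx N/2$, while $\tm<1$.
\end{remark}

Reactive delays cannot be known in advance, so the server groups rounds online into \textbf{ticks}. It keeps counters $A_i$, initially $1$. At the end of each round it sets $A_i=0$ for the active clients. If now $\frac1N\sum_iA_i\le1$, it closes the current tick and increases all counters by one.

A client is \emph{present} in a tick if it is active in one of its rounds. Number the ticks from $0$, and let $A_{i,b}$ be $b$ minus the last tick up to $b$ in which $i$ was present (taken as $-1$ if there is none). By construction,
\begin{equation}\label{eq:age}
\frac1N\sum_{i=1}^NA_{i,b}\le1\qquad\text{for every closed tick }b .
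\end{equation}
Lemma~\ref{lem:clock} shows that $T$ rounds close at least $T/(2+8\tm(T))$ ticks.

\section{The FedRUM Algorithm}

FedRUM (\textbf{Fed}erated learning with \textbf{R}e-evaluated \textbf{U}plink-\textbf{M}erge) follows one rule: the weight of a sample in every later model update is fixed before the sample is drawn. It first estimates $\nabla f(x_0)$. It then carries this estimate along the trajectory by gradient differences, in which heterogeneity is controlled by smoothness. A client is used only in its first active round of each tick.

\subsection{Stage I: The Initial Gradient}

Stage I lasts $R_0$ ticks. Let $\omega(b)=\min\{1,2(b+1)/R_0\}$. A client present in tick $b$, and last present before that in tick $a\ge-1$, returns a batch gradient at $x_0$ with weight $\omega(b)-\omega(a)$. Its weights sum to one unless it misses the entire second half of the stage.

\subsection{Stage II: Re-evaluated Differences}

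Renumber the ticks from $0$. Stage II has $M$ \emph{blocks} of $16B$ ticks each, and the model during block $k$ is $x_k$.

\textbf{Windows.} For $l\ge0$ and $m\ge1$ with $2^l(m+1)\le M$, the \emph{window} $W=(l,m)$ of level $l$ consists of the blocks in $[2^lm,2^l(m+1))$. During $W$ the server estimates $\nabla f(x_{W^+})-\nabla f(x_{W^-})$, where
\[
W^+=2^lm,\qquad W^-=2^{l+1}\lfloor(m-1)/2\rfloor .
\]
Both models are known when $W$ begins. For block $k$, put
\[
m_l=\lfloor(k+1)/2^l\rfloor-1,\qquad \cC(k)=\{(l,m_l):m_l\ge1\}.
\]
All windows in $\cC(k)$ are complete at the end of block $k$. Since $m_0=k$ and $m_{l+1}=\lfloor(m_l-1)/2\rfloor$, their differences telescope:
\begin{equation}\label{eq:tele}
\sum_{W\in\cC(k)}\big[\nabla f(x_{W^+})-\nabla f(x_{W^-})\big]=\nabla f(x_k)-\nabla f(x_0).
\end{equation}

\textbf{Slots.} Several windows are open at once, and each visit serves at most one. A \emph{dyadic interval} of rank $r\ge0$ and index $j\ge0$ is the set of ticks $[j2^{r+1},(j+1)2^{r+1})$. If $a<b$ are successive ticks of Stage II in which a client is present, then in tick $b$ it \emph{crosses} the smallest dyadic interval containing both. So a client crosses an interval exactly once if it is present in both halves, and otherwise never.

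A window of level $l$ owns two kinds of dyadic intervals, called its \emph{slots}.
\begin{itemize}
\item Its \emph{fine slots} lie in its first half, have rank $\lfloor l/2\rfloor$, and have index congruent to $1+(l\bmod2)$ modulo $4$. There are $B_l=B2^{\lceil l/2\rceil}$ of them.
\item Its \emph{coarse slots} lie in its second half, have rank $l$, and have index divisible by $4$. There are $B$ of them.
\end{itemize}
No interval is a slot of two windows. Each client should contribute total weight one to each window. Frequent clients do so in many small parts through the fine slots, which makes the variance summable over levels. Infrequent clients catch up through the coarse slots, which controls the bias.

\begin{algorithm}[htbp]
\caption{FedRUM: FL with Re-evaluated Uplink-Merge}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, learning rate $\gamma$, positive integers $R_0,B,M$. Set $\yi=0$, $y_W=0$, $\rho_{i,W}=1$.
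\For{each tick $b$ of Stage I and each client $i$ present in it}
\State Send $x_0$ and receive the mean $\hat g$ of $K$ fresh gradients.
\State Add $\frac1N(\omega(b)-\omega(a))\hat g$ to $\yi$, where $a$ is the client's previous tick.
\EndFor
\For{$k=0,\dots,M-1$}
\For{each tick of block $k$ and each client $i$ that crosses a slot of some $W=(l,m)$ in it}
\State Set $w=1/B_l$ for a fine slot and $w=\min\{1/B,\rho_{i,W}\}$ for a coarse slot.
\State Send $x_{W^+}$ and $x_{W^-}$. The client averages $\lfloor K/2\rfloor$ fresh gradients at each.
\State Receive the first average minus the second, denoted $\delta$.
\State Update $y_W\gets y_W+w\delta/N$ and $\rho_{i,W}\gets\rho_{i,W}-w$.
\EndFor
\State Set $g_k=\yi+\sum_{W\in\cC(k)}y_W$ and $x_{k+1}=x_k-\gamma g_k$.
\EndFor
\State \textbf{Output} $\hat x$, chosen uniformly from $x_0,\dots,x_{M-1}$.
\end{algorithmic}
\end{algorithm}

The server stores $O(\log 2M)$ vectors in total and $O(\log 2M)$ scalars per client.

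\section{Convergence Results}

Assumptions~\ref{a:smooth} and~\ref{a:var} are in force throughout. We begin with the FedSUM family, whose server model in round $t$ is $x^{(t)}$ and whose learning rates are $\eta_g,\eta_l$.

\begin{theorem}[FedSUM under reactive participation]\label{thm:fedsum}
Let $N,K,\tau\ge1$ be integers and $L,\sigma>0$.
\begin{enumerate}
\item[(i)] There are identical convex clients on $\mathbb R$ and a reactive process with $\tau_{\max}\le\tau$ such that, for every starting point and all $\eta_g,\eta_l>0$, each of FedSUM-B, FedSUM and FedSUM-CR satisfies, almost surely,
\[
f(x^{(t)})\to\infty,\qquad|f'(x^{(t)})|^2\to\frac{\tau\sigma^2}{36K}.
\]
\item[(ii)] For every instance and every reactive process with $\tau_{\max}\le\tau$, FedSUM-B with $\eta_g\eta_lK=1/(4L\tau)$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(x^{(t)})\|^2\le\frac{\tau(8L\Delta_f+3F_0)}T+\frac{6\tau\sigma^2}K .
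\]
\end{enumerate}
\end{theorem}

Part (i) does not concern oblivious sequences. It shows that the independence used in Lemma~B.1 of \citet{youpu} is essential to their result. Our main theorem needs no such independence.

\begin{theorem}[FedRUM]\label{thm:main}
Let $K\ge2$, $\gamma=2^{-15}/L$ and $R=R_0+16BM$. Under every reactive process, FedRUM ends within $T$ rounds whenever $T\ge(2+8\tm(T))R$, and
\[
\E\big[\norm{\nabla f(\hat x)}^2\one\{\text{the run ends}\}\big]\le\frac{2^{16}L\Delta_f}M+\frac{198\sigma^2}{NKB}+\frac{72\sigma^2}{NKR_0}+\frac{12F_0}{R_0}\one\{R_0<2N\}.
\]
\end{theorem}

Given known bounds $\Delta\ge\Delta_f$ and $F\ge F_0$, where $F=\infty$ is allowed, define
\[
R_\eps=\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{NK\eps^4}+\min\Big\{N,\frac F{\eps^2}\Big\}.
\]

\begin{corollary}\label{cor:rate}
Let $K\ge2$. For $\eps^2\le2L\Delta$, there are parameters independent of the delays for which the bound in Theorem~\ref{thm:main} is at most $\eps^2$ and $R\le CR_\eps$. Alternatively, if $T$ is given and $\tm(T)\le\tau$ almost surely, then FedRUM with suitable parameters, or the output $x_0$, achieves within $T$ rounds
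\[
\E\norm{\nabla f(\hat x)}^2\le C\sqrt{\frac{(1+\tau)L\Delta\sigma^2}{NKT}}+\frac{C(1+\tau)(L\Delta+F)}T .
\]
\end{corollary}

\begin{remark}
In Case B we have $\Pr(t-a_{i,t}\ge j)\le(1-p_{\min})^j$, so $\E\tm\le1/p_{\min}-1$. By Markov's inequality, the run ends within $\lceil80R/p_{\min}\rceil$ rounds with probability at least $9/10$.
\end{remark}

For the lower bounds take $x_0=0$. An algorithm is \emph{zero-respecting} if every query, and the output, is supported on coordinates that were nonzero in some gradient available when it was chosen. FedRUM and the FedSUM family are zero-respecting.

\begin{theorem}[Optimality]\label{thm:lower}
Let $N\ge2$ and $\tau\ge1$ be integers, $F\ge2L\Delta$ and $\eps^2\le cL\Delta$. Suppose a zero-respecting algorithm achieves $\E\norm{\nabla f(\hat x)}^2\le\eps^2$ in $T$ rounds, for all instances with $\Delta_f\le\Delta$ and $F_0\le F$ and all oblivious sequences with $\tm(T)\le\tau$. Then $T\ge c\tau R_\eps$. The second and third terms of $R_\eps$ are necessary for all randomized algorithms.
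\end{theorem}

The first two terms come from known hard instances. Together with Corollary~\ref{cor:rate}, the theorem gives the complexity $\Theta(\tau R_\eps)$ for both oblivious and reactive participation; see Table~\ref{tab}.

\begin{table}[htbp]
\centering
\caption{Rounds needed for $\E\norm{\nabla f(\hat x)}^2\le\eps^2$, up to constants, with delays at least one.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\textbf{Method}&\textbf{Oblivious}&\textbf{Reactive}\\\hline
FedSUM family \citep{youpu}&$\tau_{\max}\frac{L\Delta+F}{\eps^2}+\ta\frac{L\Delta\sigma^2}{NK\eps^4}$&can diverge (Theorem~\ref{thm:fedsum})\\
FedRUM&$\tm R_\eps$&$\tm R_\eps$\\
Lower bound&$\tm R_\eps$&$\tm R_\eps$
\end{tabular}
\end{table}

Many analyses assume a \emph{warm start}, in which all clients attend round $0$ \citep{gu,cheng}. Under this assumption the two models separate.

\begin{theorem}[Price of reactivity after a warm start]\label{thm:warm}
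Let $K\ge2$ and $\tau\ge1$. Consider instances with $\Delta_f\le\Delta$ and any $F_0$, and processes with a warm start and $\tm(T)\le\tau$ almost surely. Put
\[
n=\lceil T/\tau\rceil,\qquad\mathcal E=\sqrt{\frac{L\Delta\sigma^2}{NKn}}+\frac{L\Delta}n .
\]
Call $\E\norm{\nabla f(\hat x)}^2$ after $T$ rounds the error.
\begin{enumerate}
\item[(i)] For oblivious sequences, error $C\mathcal E$ is achievable.
\item[(ii)] For reactive processes, error $C\big(\mathcal E+\frac{\sigma^2}{NK}\big)$ is achievable. If $K\ge\lceil2\log_2N\rceil+4$, so is $C\big(\mathcal E+\frac{\sigma^2\log(2N)}{Kn^2}\big)$. If $n\ge CN$, so is $C\mathcal E$.
\item[(iii)] For reactive processes and $n\le N$, every randomized algorithm has worst-case error at least
\[
c\min\Big\{L\Delta,\ \frac{\sigma^2}{Kn^2}\log\Big(1+\frac{n^2}N\Big)\Big\},
\]
even on one-dimensional quadratics with Gaussian noise.
\end{enumerate}
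\end{theorem}

\begin{remark}
For $n\le\sqrt N$, the second entry in (iii) has order $\sigma^2/(NK)$, which is the variance of round $0$ alone. If $L\Delta=\sigma^2/(NK)$, reducing the error to a small constant times $L\Delta$ therefore takes $O(\tau)$ oblivious rounds and $\Omega(\tau\sqrt N)$ reactive rounds.
\end{remark}

\section{Conclusion}

Convergence for every fixed participation sequence does not imply convergence when participation reacts to training. FedRUM attains the optimal rate in the reactive model by fixing all weights before sampling and re-evaluating old models. Our results are theoretical, and the constants have not been optimized. We leave open the logarithmic gap in Theorem~\ref{thm:warm}, its analogue for small $K$, and the best rate when all active clients must use the same single model, as in FedSUM-B.

\appendix
\bigskip
Appendix~\ref{app:pre} collects three general lemmas. Appendices~\ref{app:sum} and~\ref{app:rum} analyze FedSUM and FedRUM. Appendix~\ref{app:low} proves optimality, and Appendix~\ref{app:warm} treats the warm start.

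\section{Notations and Preliminary Results}\label{app:pre}

Write $\bs^2=\sigma^2/K$. For a sequence $u$ on $\mathbb Z$, let $\langle u\rangle_P$ be its average over a finite interval $P$ and $\norm u_2$ its $\ell_2$ norm. Smoothness gives $\norm{\nabla f(x_0)}^2\le2L\Delta_f$.

\begin{lemma}\label{lem:descent}
Let $x_{k+1}=x_k-\gamma g_k$ with $\gamma\le1/(2L)$. Put $e_k=g_k-\nabla f(x_k)$ and $d_k=\norm{x_{k+1}-x_k}$. Then, on every sample path,
\[
\sum_{k<M}\norm{\nabla f(x_k)}^2\le\frac{2\Delta_f}\gamma+\sum_{k<M}\norm{e_k}^2-\frac1{2\gamma^2}\sum_{k<M}d_k^2 .
\]
\end{lemma}
\begin{proof}
By smoothness and polarization,
\[
f(x_{k+1})\le f(x_k)+\tfrac\gamma2\big(\norm{e_k}^2-\norm{\nabla f(x_k)}^2\big)-\big(\tfrac1{2\gamma}-\tfrac L2\big)d_k^2 .
\]
Use $L/2\le1/(4\gamma)$, sum over $k$ and multiply by $2/\gamma$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\zeta_{i,t}$ be the noise in a message that client $i$ computes in round $t$ at $\cF_t$-measurable points, with conditional variance at most $v$. For bounded $\cF_t$-measurable weights $w_{i,t}$ and finitely many rounds,
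\[
\E\Big\|\sum_{i,t}w_{i,t}\zeta_{i,t}\Big\|^2\le v\,\E\sum_{i,t}w_{i,t}^2 .
\]
\end{lemma}
\begin{proof}
Given $\cF_t$, the noises of round $t$ are centered and independent, and all earlier terms are fixed. Hence every cross term has mean zero.
\end{proof}

The next lemma is a form of Carleson's embedding theorem.

\begin{lemma}\label{lem:embed}
Let finitely many integer intervals $W$ carry weights $\alpha_W\ge0$ with $\sum_{W\subseteq P}\alpha_W\le\Lambda|P|$ for every finite interval $P$. For each $W$, let $W^*\supseteq W$ be a finite interval. Then all finitely supported $d,u\ge0$ satisfy
\[
\sum_W\alpha_W\langle d\rangle_{W^*}\langle u\rangle_{W^*}\le8\Lambda\norm d_2\norm u_2 .
\]
\end{lemma}
\begin{proof}
Let $\mathsf Mu(j)=\sup_{P\ni j}\langle u\rangle_P$. Define $\mathsf M^-u(j)$ and $\mathsf M^+u(j)$ in the same way, using only intervals that end or begin at $j$, respectively. The theorem of \citet{hl} states that $\norm{\mathsf M^\pm u}_2\le2\norm u_2$. Since $\mathsf Mu(j)\le\max\{\mathsf M^-u(j),\mathsf M^+u(j+1)\}$, we get $\norm{\mathsf Mu}_2^2\le8\norm u_2^2$.

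Put $h=\mathsf Md\cdot\mathsf Mu$. The sum in the lemma is at most $\sum_W\alpha_W\min_Wh$. Applying the hypothesis to the maximal intervals of $\{h>\lambda\}$ gives
\[
\sum_W\alpha_W\min_Wh=\int_0^\infty\sum_{W\subseteq\{h>\lambda\}}\alpha_W\,d\lambda\le\Lambda\int_0^\infty|\{h>\lambda\}|\,d\lambda=\Lambda\sum_jh(j).
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Analysis of the FedSUM Family}\label{app:sum}

All three algorithms of \citet{youpu} update
\begin{equation}\label{eq:sum}
x^{(t+1)}=x^{(t)}-\frac\gamma N\sum_{i=1}^Nh_{i,t},\qquad\gamma=\eta_g\eta_lK .
\end{equation}
Here $h_{i,t}$ is the mean of the $K$ stochastic gradients that client $i$ computed in round $a_{i,t}$, or zero if $a_{i,t}=-1$. The variants differ only in the evaluation points. FedSUM-B evaluates all $K$ gradients at $x^{(a_{i,t})}$.

\begin{proof}[Proof of Theorem~\ref{thm:fedsum}]
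(i) Let $H=\sqrt\tau\,\bs/6$, and let every $f_i$ be the Huber function $f$ with $f'(x)=\max\{-H,\min\{Lx,H\}\}$. Put
\[
q=\frac1{K(\tau+1)},\qquad F_i(x;\xi)=f(x)-\frac\sigma{\sqrt q}(\xi-q)x,\qquad\xi\sim\mathrm{Bernoulli}(q).
\]
Both assumptions hold. All clients are active in round $0$. Let $X$ be the number of ones in a client's batch. The client returns after $G=1+\tau\one\{X\ge1\}$ rounds. This process is reactive and has $\tau_{\max}\le\tau$.

The mean noise of a batch is $\zeta=-(\sigma/\sqrt q)(X/K-q)$, wherever the gradients are evaluated. It enters \eqref{eq:sum} in exactly $G$ rounds. Since $\E\zeta=0$ and $(1-q)^K\ge\tau/(\tau+1)$,
\[
\E[G\zeta]=-\tau\,\E[\zeta\one\{X=0\}]=-\tau\sigma\sqrt q\,(1-q)^K\le-\frac{\tau^2\bs}{(\tau+1)^{3/2}} .
\]
Also $\E G\le1+\tau Kq<2$. A client's successive pairs $(G,\zeta)$ are bounded and i.i.d. By the strong law, the time average of its stored noise tends almost surely to
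\[
\frac{\E[G\zeta]}{\E G}\le-2^{-5/2}\sqrt\tau\,\bs<-H .
\]
The noiseless part of each $h_{i,t}$ is at most $H$. Thus \eqref{eq:sum} gives $\liminf_tx^{(t)}/t>0$. Hence $f(x^{(t)})\to\infty$, and $f'(x^{(t)})=H$ for all large $t$.

(ii) Set $x^{(-1)}=x^{(0)}$, and let $d_s=\|x^{(s+1)}-x^{(s)}\|$, with $d_s=0$ for $s<0$. The error $e_t=\frac1N\sum_ih_{i,t}-\nabla f(x^{(t)})$ is a sum of three terms.

The first is $\frac1N\sum_i[\nabla f_i(x^{(a_{i,t})})-\nabla f_i(x^{(t)})]$. Its norm is at most $L\sum_{s=t-\tau}^{t-1}d_s$, so its squared norms sum to at most $L^2\tau^2\sum_{s<T}d_s^2$.

The second is $-\frac1N\sum_{i:a_{i,t}=-1}\nabla f_i(x^{(0)})$. Its squared norm is at most $F_0$, and it vanishes for $t\ge\tau$.

The third is the average stored noise. A client's stored squared noise is at most the sum of its squared batch noises in rounds $t-\tau,\dots,t$. By Jensen's inequality, this term has second moment at most $(\tau+1)\bs^2\le2\tau\bs^2$.

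Now apply Lemma~\ref{lem:descent}, noting that $3L^2\tau^2\le1/(2\gamma^2)$.
\end{proof}

\begin{remark}
A rule that sees only the server models can also cause divergence. In (i), replace $K$ by $NK$ in the definitions of $q$ and $H$, and let all clients rest together whenever any sample equals one. A single such sample shifts the update direction by $\sigma\sqrt{(\tau+1)/(NK)}>2H$, so the event can be read from $x^{(t+1)}-x^{(t)}$. The same proof gives the limit $\tau\sigma^2/(36NK)$.
\end{remark}

\section{Convergence Analysis for FedRUM}\label{app:rum}

The first two lemmas hold for every participation sequence.

\begin{lemma}\label{lem:clock}
The first $T$ rounds close at least $T/(2+8\tm(T))$ ticks.
\end{lemma}
\begin{proof}
Write $\tau=\tm(T)$. If $\tau=0$, every round closes a tick, so assume $\tau>0$. Let $R'$ be the number of closing rounds. Round $0$ is always closing, so $R'\ge1$. Let $D$ consist of the closing rounds and the number $-1$, and define
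\[
\lambda_t=\max_{j\ge1}\frac{|D\cap[t-j,t)|}j,\qquad\bar\tau_t=\frac1N\sum_i(t-a_{i,t}).
\]
At the test in round $t$, we have $A_i=|D\cap[a_{i,t},t)|\le\lambda_t(t-a_{i,t})$. A non-closing round therefore has $\lambda_t\bar\tau_t>1$. So it has $\bar\tau_t>2\tau$ or $\lambda_t>1/(2\tau)$.

At most $T/2$ rounds are of the first kind. For the second kind, take the largest such $t$ and a $j$ with $j<2\tau|D\cap[t-j,t)|$. Remove the $j$ rounds in $(t-j,t]$ and repeat. The intervals $[t-j,t)$ obtained in this way are disjoint, so at most $2\tau(R'+1)\le4\tau R'$ rounds are of the second kind. Thus $T\le R'+T/2+4\tau R'$.
\end{proof}

For a dyadic interval $I$ within Stage II, let $r(I)$ be its rank and $\mu(I)$ the fraction of clients that do not cross it.

\begin{lemma}\label{lem:miss}
We have $\mu(I)\le2^{1-r(I)}$. For every interval $Q$ of ticks in Stage II,
\[
\sum_{I\subseteq Q}4^{r(I)}\mu(I)\le4|Q| .
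\]
\end{lemma}
\begin{proof}
A client that does not cross $I$ is absent throughout one of its halves. At the last tick $b$ of that half, it has $A_{i,b}\ge2^{r(I)}$. The first claim follows from \eqref{eq:age}.

For the second, fix a client and a maximal run of $G$ absent ticks within $Q$. The run contains at most $G/2^r$ halves of length $2^r$, and each belongs to exactly one interval of rank $r$. Its contribution to $N\sum_{I\subseteq Q}4^{r(I)}\mu(I)$ is therefore at most
\[
\sum_{2^r\le G}G2^r\le2G^2\le4\sum_{b\text{ in the run}}A_{i,b},
\]
because the ages along the run are at least $1,2,\dots,G$. Sum over runs and clients and apply \eqref{eq:age}.
\end{proof}

In the rest of this appendix we may assume that the run ends within a bounded number of rounds. To see this, fix $T'$ and make all clients active from round $T'$ on. The modified process is reactive, and its run ends within $T'+R$ rounds. It agrees with the original run whenever the latter ends within $T'$ rounds. Our bounds do not depend on $T'$, so monotone convergence gives the statement of Theorem~\ref{thm:main}.

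\begin{lemma}\label{lem:init}
At the end of Stage I,
\begin{equation}\label{eq:init}
\yi-\nabla f(x_0)=Z_{\mathrm{init}}-\frac1N\sum_{i\in U}\rho_i\nabla f_i(x_0),
\end{equation}
where $\rho_i\in[0,1]$, $|U|<2N/R_0$ and $\E\norm{Z_{\mathrm{init}}}^2\le12\bs^2/(NR_0)$. Consequently,
\[
\E\norm{\yi-\nabla f(x_0)}^2\le\frac{24\bs^2}{NR_0}+\frac{4F_0}{R_0}\one\{R_0<2N\}.
\]
\end{lemma}
\begin{proof}
Let $1-\rho_i$ be the total weight of client $i$, let $U=\{i:\rho_i>0\}$, and let $Z_{\mathrm{init}}$ be the weighted noise. This gives \eqref{eq:init}. Every $i\in U$ has $A_{i,R_0-1}>R_0/2$, so \eqref{eq:age} bounds $|U|$. In particular, $U$ is empty if $R_0\ge2N$.

Each weight is at most $2(b-a)/R_0$. Moreover $(b-a)^2=\sum_{j=a}^{b-1}(2A_{i,j}+1)$, where $A_{i,-1}=0$. By \eqref{eq:age}, the squared weights of all clients sum to at most $12N/R_0$. Lemma~\ref{lem:mart} now bounds $Z_{\mathrm{init}}$. Finally, by Cauchy--Schwarz, the last term of \eqref{eq:init} has squared norm at most $F_0|U|/N$.
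\end{proof}

From now on, $\rho_{i,W}\in[0,1]$ denotes the value at the end of $W$, and $\rho_W=\frac1N\sum_i\rho_{i,W}$. By \eqref{eq:tele},
\begin{equation}\label{eq:err}
g_k-\nabla f(x_k)=\big(\yi-\nabla f(x_0)\big)+Z_k-V_k ,
\end{equation}
where $Z_k$ is the weighted noise in $\sum_{W\in\cC(k)}y_W$ and
\[
V_k=\sum_{W\in\cC(k)}\frac1N\sum_i\rho_{i,W}\big[\nabla f_i(x_{W^+})-\nabla f_i(x_{W^-})\big].
\]

\begin{lemma}\label{lem:noise}
For every $k<M$, $\E\norm{Z_k}^2\le66\bs^2/(NB)$.
\end{lemma}
\begin{proof}
Fix a window of level $l$ and a client. The client's squared weights in fine slots sum to at most $1/B_l$. Its remaining weight at the midpoint equals the fraction of fine slots that it missed. Its squared weights in coarse slots sum to at most $1/B$ times this remainder. By Lemma~\ref{lem:miss}, the sum of squared weights, averaged over clients, is at most
\[
\frac{2^{-\lceil l/2\rceil}+2^{1-\lfloor l/2\rfloor}}B .
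\]
These bounds sum to $11/B$ over $l\ge0$, and $\cC(k)$ contains at most one window of each level.

The set $\cC(k)$ is deterministic. The window and weight of a message in round $t$ are determined by $\cS_0,\dots,\cS_t$. Its coefficient in $Z_k$ is therefore $\cF_t$-measurable, although the round in which block $k$ ends is not yet known. Each message has conditional variance at most $2\sigma^2/\lfloor K/2\rfloor\le6\bs^2$. Apply Lemma~\ref{lem:mart}.
\end{proof}

The remainders $\rho_{i,W}$ may be correlated with the noise in any way, so we bound $V_k$ on every sample path.

\begin{lemma}\label{lem:bias}
With $d_k=\norm{x_{k+1}-x_k}$, we have $\sum_{k<M}\norm{V_k}^2\le2^{26}L^2\sum_{k<M}d_k^2$.
\end{lemma}
\begin{proof}
A client that crosses $j$ of the $B$ coarse slots of $W$ has $\rho_{i,W}\le1-j/B$. Hence $\rho_W\le\frac1B\sum_I\mu(I)$, where the sum is over the coarse slots of $W$.

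For $W=(l,m)$, put $\alpha_W=4^l\rho_W$. The coarse slots of $W$ have rank $l$, and different windows have different slots. For every interval $P$ of blocks, Lemma~\ref{lem:miss} therefore gives
\[
\sum_{W\subseteq P}\alpha_W\le\frac1B\cdot4\cdot16B|P|=64|P| .
\]

Extend $d$ by zero outside $[0,M)$, and let $W^*=[2^l(m-2),2^l(m+2))$. This interval has length $4\cdot2^l$. It contains $W$, the interval $[W^-,W^+)$, and every $k$ with $W\in\cC(k)$. By smoothness,
\[
\norm{V_k}\le L\sum_{W\in\cC(k)}\rho_W\sum_{j\in W^*}d_j .
\]
Put $u_k=\norm{V_k}$ for $0\le k<M$, and $u_k=0$ otherwise. Multiply the last inequality by $u_k$, sum over $k$ and apply Lemma~\ref{lem:embed}:
\[
\norm u_2^2\le16L\sum_W\alpha_W\langle d\rangle_{W^*}\langle u\rangle_{W^*}\le2^{13}L\norm d_2\norm u_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The run lasts $R$ ticks, so Lemma~\ref{lem:clock} gives the claim about rounds. Insert \eqref{eq:err} into Lemma~\ref{lem:descent}, using $\norm{a+b+c}^2\le3(\norm a^2+\norm b^2+\norm c^2)$. Since $3\cdot2^{26}L^2\le1/(2\gamma^2)$, Lemma~\ref{lem:bias} shows that the negative term absorbs all the $V_k$. Lemma~\ref{lem:noise} then gives
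\begin{equation}\label{eq:master}
\E\norm{\nabla f(\hat x)}^2\le\frac{2^{16}L\Delta_f}M+\frac{198\bs^2}{NB}+3\,\E\norm{\yi-\nabla f(x_0)}^2 .
\end{equation}
This holds for any $\yi$ computed before Stage II. Lemma~\ref{lem:init} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For the first claim, take
\[
M=\Big\lceil\frac{2^{18}L\Delta}{\eps^2}\Big\rceil,\quad B=1+\Big\lceil\frac{792\bs^2}{N\eps^2}\Big\rceil,\quad R_0=B+\Big\lceil\min\Big\{2N,\frac{48F}{\eps^2}\Big\}\Big\rceil .
\]
Each of the four terms is at most $\eps^2/4$, and $R\le CR_\eps$.

For the second claim, let $\bar R=\lceil T/(2+8\tau)\rceil$. By Lemma~\ref{lem:clock}, at least $\bar R$ ticks close. Take
\begin{equation}\label{eq:par}
B=1+\Big\lfloor\sqrt{\frac{\bs^2\bar R}{NL\Delta}}\Big\rfloor,\qquad M=\Big\lfloor\frac{\bar R}{32B}\Big\rfloor,\qquad R_0=\lfloor\bar R/2\rfloor ,
\end{equation}
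and put $E=L\Delta/\bar R+\sqrt{L\Delta\bs^2/(N\bar R)}$. Then $BL\Delta/\bar R\le E$ and $\bs^2/(NB)\le E$.

If $M=0$, then $L\Delta\le32E$, and the output $x_0$ has error at most $64E$. Otherwise $R\le\bar R$, $R_0\ge B$ and $L\Delta/M\le64E$. Theorem~\ref{thm:main} then bounds the error by $C(E+F/\bar R)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:low}

We use two published results.
\begin{itemize}
\item \citet{carmon} construct, for every $D$, a function $\bar f=\sum_{j=1}^D\psi_j$ on $\mathbb R^D$ with $\bar f(0)-\inf\bar f\le12D$ and $\|\nabla\bar f(z)\|>1$ whenever $z_D=0$. The term $\psi_1$ depends only on $z_1$. For $j\ge2$, the term $\psi_j$ depends only on $(z_{j-1},z_j)$ and has zero gradient when $z_{j-1}=0$. The first and second derivatives of each $\psi_j$ are bounded by an absolute constant.
\item \citet{arjevani} prove the following for $\eps^2\le cL\Delta$. A randomized algorithm that achieves $\E\norm{\nabla f(\hat x)}\le\eps$, for all $L$-smooth $f$ with gap at most $\Delta$ in all dimensions and all unbiased oracles of variance at most $\sigma^2$, needs at least $cL\Delta\sigma^2/\eps^4$ queries, counting the output as one.
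\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first two terms, let all clients be active when $t\equiv\tau\pmod{\tau+1}$, and let none be active otherwise. All delays are at most $\tau$, and there are $T_1=\lfloor T/(\tau+1)\rfloor$ active rounds.

\textbf{First term.} Let $f(x)=(\eps^2/\ell)\bar f(\ell x/\eps)$, with $\ell=cL$ and $D=\lfloor\ell\Delta/(12\eps^2)\rfloor$. As in \citet{as}, give the odd terms to $\lceil N/2\rceil$ clients and the even terms to the others. Multiply each part by $N$ divided by its group size, which is at most $3$. The clients then average to $f$ and are $L$-smooth. Also $\Delta_f\le\Delta$ and $F_0\le C\eps^2\le F$.

No client holds two consecutive terms, so each active round reveals at most one new coordinate. If $T_1<D$, the output has last coordinate zero and gradient norm above $\eps$. Hence $T_1\ge D\ge cL\Delta/\eps^2$. In particular, $T>\tau$.

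\textbf{Second term.} With identical clients, the algorithm is a stochastic first-order method that makes at most $NKT_1$ queries. Hence $NKT_1+1\ge cL\Delta\sigma^2/\eps^4$. We also have $T_1\ge1$ for any algorithm, since with no query it cannot handle both of the objectives $\frac L2x^2\pm2\eps x$.

\textbf{Third term.} Suppose $\tau<T\le\tau\min\{N,F/(8\eps^2)\}$, and put $m=\lfloor N\tau/T\rfloor\ge N\tau/(2T)$. Let $m$ clients never be active and the others always be active. Then $\tm(T)\le mT/N\le\tau$.

Give the active clients $\frac L2x^2$ and the absent ones $\frac L2x^2\pm(2\eps N/m)x$, with a common sign. Then $\Delta_f=2\eps^2/L\le\Delta$ and $F_0=4\eps^2N/m\le F$. The law of the output does not depend on the sign. The average of $(L\hat x\pm2\eps)^2$ over the two signs is at least $4\eps^2$, a contradiction.
\end{proof}

\section{Analysis under a Warm Start}\label{app:warm}

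\begin{proof}[Proof of Theorem~\ref{thm:warm}(i) and (ii)]
Use the parameters \eqref{eq:par}, and output $x_0$ if $M=0$. Otherwise $\bar R$ and $R_0$ have order $n$, and \eqref{eq:master} bounds the error by $C\mathcal E+3\E\norm{\yi-\nabla f(x_0)}^2$. It remains to choose $\yi$.

Let $v_i$ be an estimate of $\nabla f_i(x_0)$ computed from the samples of round $0$. Adding $\frac1N\sum_{i\in U}\rho_iv_i$ to the Stage I estimate changes \eqref{eq:init} into
\begin{equation}\label{eq:fill}
\yi-\nabla f(x_0)=Z_{\mathrm{init}}+\frac1N\sum_{i\in U}\rho_i\big(v_i-\nabla f_i(x_0)\big).
\end{equation}
Since $R_0\ge B$, we have $\bs^2/(NR_0)\le C\mathcal E$.

(i) Let $v_i$ be the batch mean. For an oblivious sequence, $U$ and the $\rho_i$ are deterministic. The last term of \eqref{eq:fill} thus has second moment at most $|U|\bs^2/N^2\le2\bs^2/(NR_0)$.

(ii) For the first bound, let $\yi$ be the mean of all gradients of round $0$. For the third, use the original Stage I, where $U$ is empty because $R_0\ge2N$.

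For the second bound, we use a standard median of means. Split each batch of round $0$ into $J=\lceil2\log_2N\rceil+4$ groups of size $\lfloor K/J\rfloor$. Each group mean has variance at most $v=2J\bs^2$. Let $v_i$ be the center of a smallest ball that contains more than half of these means.

If more than half of the means lie within $s$ of $\nabla f_i(x_0)$, then $\norm{v_i-\nabla f_i(x_0)}\le2s$. For $s^2\ge8v$, Chebyshev's inequality and a union bound give
\[
\Pr\Big(\max_i\norm{v_i-\nabla f_i(x_0)}>2s\Big)\le N2^J(v/s^2)^{J/2}\le(8v/s^2)^2 .
\]
Integrating gives $\E\max_i\norm{v_i-\nabla f_i(x_0)}^2\le64v$. Since $|U|/N\le2/R_0$ on every path, the last term of \eqref{eq:fill} has second moment at most $256v/R_0^2\le C\bs^2\log(2N)/n^2$.
\end{proof}

For (iii) we make two explanations hard to tell apart: a client left because its data are unusual, or it left because its noise was unusual.

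\begin{proof}[Proof of Theorem~\ref{thm:warm}(iii)]
Form $m=\lfloor N/n\rfloor\ge N/(2n)$ disjoint groups of $n$ clients. One client from each group leaves for good after round $0$, and all other clients are always active. Then $\tm(T)\le mT/(2N)\le\tau$. Let
\[
F_i(x;\xi)=\tfrac L2x^2+(\beta_i+\xi)x,\qquad\xi\sim\mathcal N(0,\sigma^2).
\]
A query reveals $\beta_i+\xi$, whatever the query point. We may give the algorithm all $K$ such values at every visit. Let $X_i$ be their mean in round $0$, divided by $\bs$. Fix $\theta>0$ with $\theta^2\le\log(1+n^2/N)$, and put $\Lambda_i=\exp(\theta X_i-\theta^2/2)$. Consider two laws.
\begin{itemize}
\item Under $P_1$, the leaver of each group is chosen uniformly before training. Leavers have $\beta_i=\theta\bs$, and all other clients have $\beta_i=0$.
\item Under $P_0$, all $\beta_i$ are zero. After round $0$, each group independently chooses its leaver $i$ with probability proportional to $\Lambda_i$. This process is reactive.
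\end{itemize}

Consider the round-$0$ values of one group and its leaver $j$. Take densities with respect to the centered Gaussian law of the values and counting measure on $j$. The density is $\Lambda_j/n$ under $P_1$ and $\Lambda_j/\sum_i\Lambda_i$ under $P_0$, where the sum runs over the group. Their ratio is $\frac1n\sum_i\Lambda_i$, which does not depend on $j$.

Given the leavers, all later values have the same law under $P_0$ and $P_1$. Under $P_0$, the $\Lambda_i$ are independent with mean $1$ and second moment $e^{\theta^2}$. For the laws of all observations, therefore,
\[
\E_0\Big[\Big(\frac{dP_1}{dP_0}\Big)^2\Big]=\Big(1+\frac{e^{\theta^2}-1}n\Big)^m\le\exp\Big(\frac{mn}N\Big)\le e .
\]
By Jensen's inequality, $\mathrm{KL}(P_1\|P_0)\le1$. The inequality $\int\min\{dP_0,dP_1\}\ge\frac12e^{-\mathrm{KL}(P_1\|P_0)}$ \citep[Lemma~2.6]{tsybakov} shows that the two laws overlap in mass at least $1/(2e)$.

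We have $f'(x)=Lx$ under $P_0$ and $f'(x)=Lx+h$ under $P_1$, where $h=\theta\bs m/N\ge\theta\bs/(2n)$. Since $(Lx)^2+(Lx+h)^2\ge h^2/2$ for all $x$, the two expected errors sum to at least $h^2/(4e)$. The law $P_1$ is a mixture over choices of the leavers. So some fixed instance and process give error at least $h^2/(8e)$.

Finally, $\Delta_f\le h^2/(2L)$. Choose the largest allowed $\theta$ for which $h^2\le2L\Delta$. Then
\[
h^2\ge\min\Big\{2L\Delta,\ \frac{\bs^2}{4n^2}\log\Big(1+\frac{n^2}N\Big)\Big\},
\]
which proves the claim.
\end{proof}

\end{document}
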